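# Near-Optimal Proposal Probabilities and Convergence Rates for the SWAP Optimal Transport Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SWAP solver of Jiang, Liu, Qiu and Yu improves a matching between two clouds of $N$ points by testing exchanges suggested by random projections. Its convergence theorem is qualitative: under a nonparallel condition, each pair is proposed with positive probability, so pairwise stability is reached almost surely. We make both statements quantitative. If the nonparallel condition holds with a fixed angular margin, every pair is proposed with probability at least $1/(N\operatorname{polylog}N)$, independently of the dimension. This is optimal up to the logarithms. With candidates scanned in random order, $\widetilde O(N^2/\varepsilon)$ directions then suffice in expectation to reach a matching that no swap improves by more than $\varepsilon$, and we prove a lower bound that matches up to logarithmic factors. Exact stability can require $2^{\Omega(N)}$ directions, even for nonparallel clouds in $\mathbb R^{12}$. After a Gaussian perturbation of the data, polynomially many directions suffice for the quadratic cost, in every dimension $d\ge2$ and from every warm start.

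## 1 Introduction

Optimal transport (OT) compares two distributions through the cheapest way of carrying one onto the other. For equally weighted clouds $X=\{x_i\}_{i=1}^N$ and $Y=\{y_a\}_{a=1}^N$ in $\mathbb R^d$, it is the assignment problem
$$
\min_{\sigma\in S_N}C_c(\sigma),\qquad C_c(\sigma)=\sum_{i=1}^N c(x_i,y_{\sigma(i)}).
$$
The main example is the quadratic cost $c(x,y)=\|x-y\|^2$.

Large instances call for methods that never store the cost matrix. SWAP [1] is one such method. It sorts both clouds along a random direction, offers each source the target of equal rank, and makes the resulting exchange if the cost falls. Jiang et al. prove that, under a nonparallel condition, any given pair is proposed with positive probability [1, Theorem 3]. They conclude that SWAP almost surely reaches the set $\Omega_2$ of permutations with no improving swap [1, Theorem 4].

This leaves the number of directions undetermined. The proof gives no lower bound on the proposal probability, and it bounds the number of swaps only by $N!$. We address both points.

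- **Proposal probabilities.** We bound the proposal probability in terms of the smallest angle in the nonparallel condition. For a fixed angle, the bound is within a polylogarithmic factor of the best possible value $1/N$ (Theorem 1). For perturbed data with $d\ge\log N$, we obtain the order $1/N$ itself (Theorem 2).
- **Convergence rates.** We bound the time to approximate stability for arbitrary costs (Theorem 3). For perturbed data and quadratic cost, we prove that SWAP reaches $\Omega_2$ in polynomial time (Theorem 4).
- **Lower bounds.** The rate $N^2/\varepsilon$ is optimal up to logarithms, and the hypotheses of [1] alone allow exponential running time (Theorem 5).

Section 2 discusses earlier work, and Section 3 recalls the algorithm. Section 4 states the results, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 Related Work

**Swapping Methods for OT.** Exhaustive pairwise swapping was studied by Puccetti [2] and by Puccetti, Rüschendorf and Vanduffel [3]. Sadr and Gorji [4] test uniformly random disjoint pairs, so their proposal probability has order $1/N$ by design. They prove finite termination in general and geometric convergence in one dimension. The proposals of SWAP depend on the geometry. Theorems 1 and 2 give conditions under which no pair is proposed much less often than under uniform sampling.

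**Projection-Based Matchings.** The matrix of proposal probabilities, divided by $N$, is the expected sliced transport plan of Liu et al. [5]; see also Rowland et al. [6]. Our proposal bounds are therefore entrywise lower bounds for that plan. BSP-OT [7] merges matchings obtained by recursive slicing. Genest and Coeurjolly [8] add auctions and dual variables to obtain global optimality. That is a different algorithm, and its guarantees do not apply to SWAP.

**Complexity of Local Search.** Smoothed analysis is due to Spielman and Teng [9]. Our count of swaps extends the linked-move technique of Englert, Röglin and Vöcking [10] for 2-Opt. Exponential bounds valid for every pivot rule are known for many local search problems [11]. Heimann, Hoang and Hougardy [12] give recent examples, including a constraint assignment instance with exactly one improving move, of unit gain, at each step. We construct linear assignment instances with the same property.

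Table 1 compares our results with [1], the closest earlier work.

**Table 1.** Guarantees for SWAP with quadratic cost and clouds in the unit ball (before perturbation). The angular margin and noise level are fixed.

| Quantity | Jiang et al. [1] | This paper |
|---|---|---|
| Smallest proposal probability | positive | $\widetilde\Theta(1/N)$ |
| Same, perturbed data, $d\ge\log N$ | positive | $\Theta(1/N)$ |
| Directions to $\varepsilon$-stability, worst case | a.s. finite | $\widetilde\Theta(N^2/\varepsilon)$ |
| Directions to $\Omega_2$, worst case | a.s. finite | $2^{\Omega(N)}$ |
| Directions to $\Omega_2$, perturbed data | a.s. finite | at most $\sqrt d\,N^{4+2/\lfloor d/2\rfloor+o(1)}$ |

## 3 SWAP and Its Proposal Mechanism

Throughout, $N,d\ge2$ and the points within each cloud are distinct. The letters $K$ and $\kappa$ denote positive absolute constants that may change from line to line.

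### 3.1 Swaps and stability

The *gain* of a pair $i\ne j$ is
$$
g_{ij}(\sigma)=\big[c(x_i,y_{\sigma(i)})+c(x_j,y_{\sigma(j)})-c(x_i,y_{\sigma(j)})-c(x_j,y_{\sigma(i)})\big]_+ .
$$
The pair is *decreasing* if its gain is positive. A permutation is *$\varepsilon$-stable* if every gain is at most $\varepsilon$, so $\Omega_2$ consists of the $0$-stable permutations. We write $\bar g(\sigma)$ for the mean gain over all $\binom N2$ pairs.

### 3.2 Projection-induced proposals

Let $r_X(i;\theta)$ and $r_Y(a;\theta)$ be the ranks of $\langle\theta,x_i\rangle$ and $\langle\theta,y_a\rangle$ in their clouds. An iteration of SWAP turns $\sigma^{(k)}$ into $\sigma^{(k+1)}$ as follows.

1. Draw an independent uniform direction $\theta\in\mathbb S^{d-1}$.
2. List as *candidates* the pairs $(i,j)$ with $i\ne j$ and $r_X(i;\theta)=r_Y(\sigma^{(k)}(j);\theta)$.
3. Scan the list, swapping each pair that is decreasing for the permutation held at that moment.

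The scan order is left open in [1]. We say *random scan* when it is uniformly random. Otherwise our statements hold for every order. Note that each index occurs in at most two candidates.

Let $T_\varepsilon$ be the first $k$ for which $\sigma^{(k)}$ is $\varepsilon$-stable, and put
$$
p_{ia}=\mathbb P_\theta\big(r_X(i;\theta)=r_Y(a;\theta)\big),\qquad p=\min_{i,a}p_{ia}.
$$
At $\sigma$, the pair $(i,j)$ is a candidate with probability $p_{i,\sigma(j)}$. Since $\sum_ap_{ia}=1$, every instance has
$$
p\le 1/N. \tag{1}
$$

### 3.3 Two input models

**Definition 1 (Angular margin).** The margin $\delta_{ia}$ is the smallest sine of the angle between two of the $2(N-1)$ vectors
$$
x_i-x_j\quad(j\ne i),\qquad y_b-y_a\quad(b\ne a). \tag{2}
$$

Conditions (NP1)–(NP3) of [1] for a pair $(i,j)$ say exactly that $\delta_{i,\sigma(j)}>0$. By a packing bound, a margin independent of $N$ requires $d=\Omega(\log N)$. The next model is informative in low dimension as well.

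**Definition 2 (Perturbed clouds).** Let $0<\rho\le1$ and $s=\rho/\sqrt d$. The clouds are *$\rho$-perturbed* if
$$
x_i=\bar x_i+s\xi_i,\qquad y_a=\bar y_a+s\zeta_a,
$$
where $\bar x_i,\bar y_a$ are arbitrary points of the unit ball and $\xi_i,\zeta_a$ are independent standard Gaussian vectors.

## 4 Proposal Probabilities, Convergence Rates, and Lower Bounds

### 4.1 Near-optimal proposal probabilities

**Theorem 1 (Quantitative candidate pair proposal).** There is an absolute constant $K_0$ such that, whenever $\delta_{ia}\ge\delta>0$,
$$
p_{ia}\ \ge\ \max\left\{\frac{\kappa\delta}{N^2},\ \ \frac1{2N}\Big(\frac{\delta}{K_0}\Big)^{11+5\log_2\log_2N}\right\}.
$$

For fixed $\delta$, the second term is $N^{-1}(\log N)^{-O(1)}$. By (1), this is optimal up to the logarithmic factor. Only pairwise angles are constrained, so the vectors (2) may have many linear dependencies.

The first term comes from quantifying the path argument of [1]. For the second, we view the rank difference as a count over about $N$ hyperplanes. We pass to a neighborhood of radius about $N^{-1/2}$ in which it is still balanced around zero but only about $\sqrt N$ hyperplanes matter. We then repeat this step $O(\log\log N)$ times. The proof is in Appendix A.1.

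**Theorem 2 (Proposals for perturbed clouds).** Let $m=\lfloor d/2\rfloor$. For $\rho$-perturbed clouds, all $i,a$ and all $u>0$,
$$
\mathbb P(p_{ia}\le u)\le(KNu/\rho)^m .
$$
Consequently, for $0<\eta<1$, with probability at least $1-\eta$,
$$
p\ge\frac{\kappa\rho}{N}\Big(\frac{\eta}{N^2}\Big)^{1/m}. \tag{3}
$$
In particular, if $d\ge\log N$, then $p\ge\kappa\rho/N$ with probability at least $1-1/N$.

The proof is in Appendix A.2.

### 4.2 Rates of convergence to pairwise stability

Let $\Gamma=(C_c(\sigma^{(0)})-\min C_c)/N$ be the initial gap per point. Let $S^*$ be the length of the longest sequence of decreasing swaps, over all starting permutations. Expectations in this subsection are over the algorithm, with the clouds fixed.

**Theorem 3 (Convergence rates).** Let $c$ be any finite cost and suppose $p>0$. Then $\mathbb E T_0\le S^*/p$. Under random scan, for all $\varepsilon>0$ and $L\ge1$,
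$$
\mathbb E T_\varepsilon\le\frac{3N\Gamma}{2p\varepsilon},\qquad
\frac1L\sum_{k<L}\mathbb E\,\bar g(\sigma^{(k)})\le\frac{3\Gamma}{(N-1)pL}.
$$

*Proof.* Outside $\Omega_2$, a decreasing pair is a candidate with probability at least $p$. When this happens, either that pair or an earlier candidate is swapped. At most $S^*$ swaps occur, so $\mathbb ET_0\le S^*/p$.

A candidate $(i,j)$ shares an index with at most two other candidates. Under random scan it precedes both with probability at least $1/3$, and it then lowers the cost by $g_{ij}(\sigma^{(k)})$. Hence
$$
\mathbb E\big[C_c(\sigma^{(k)})-C_c(\sigma^{(k+1)})\mid\sigma^{(k)}\big]\ge\frac{2p}{3}\sum_{i<j}g_{ij}(\sigma^{(k)}).
$$
Summing over $k$ gives
$$
\mathbb E\sum_{k\ge0}\sum_{i<j}g_{ij}(\sigma^{(k)})\le\frac{3N\Gamma}{2p}.
$$
The inner sum exceeds $\varepsilon$ for $k<T_\varepsilon$, and it always equals $\binom N2\bar g(\sigma^{(k)})$. Both bounds follow. ∎

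**Remark 1.** The first bound uses only one decreasing pair at each unstable iterate, as does [1, Theorem 4]. If that pair always has margin at least $\delta$, then $p$ may be replaced by the bound of Theorem 1.

**Corollary 1.** Use the quadratic cost and random scan. Then
$$
\mathbb ET_\varepsilon\le\frac{\Phi N^2}{\varepsilon},\qquad \frac1L\sum_{k<L}\mathbb E\,\bar g(\sigma^{(k)})\le\frac{\Phi}{L}
$$
in each of the following cases.

(a) The clouds lie in the unit ball, all margins are at least a fixed $\delta>0$, and $\Phi=(\log 2N)^{O_\delta(1)}$.

(b) The clouds are $\rho$-perturbed, $d\ge\log N$, and $\Phi=K/\rho$. Here the conclusion holds with probability at least $1-1/N-e^{-N}$.

*Proof.* In (a), $\Gamma\le4$ and Theorem 1 applies. In (b), use Theorem 2 and the bound $\Gamma\le40$, which is (7) in Appendix A.3. ∎

In case (b), the number of directions needed for a prescribed mean gain depends on neither $N$ nor $d$. We next turn to exact stability.

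**Theorem 4 (Polynomial convergence to $\Omega_2$).** For every integer $q\ge1$ there is a constant $K_q$ with the following property. Take $\rho$-perturbed clouds, the quadratic cost, and $0<\eta<1$. With probability at least $1-2\eta-e^{-N}$,
$$
S^*\le K_q\frac{\sqrt d}{\rho^2}N^3\Big(\frac{N^2}{\eta}\Big)^{1/q},\qquad
\max_{\sigma^{(0)}}\mathbb ET_0\le K_q\frac{\sqrt d}{\rho^3}N^4\Big(\frac{N^2}{\eta}\Big)^{1/q+1/\lfloor d/2\rfloor}.
$$

The warm start may depend on the perturbed data. The bound on $S^*$ applies to every method that makes decreasing swaps. The proof is in Appendix A.3.

### 4.3 Lower bounds

**Theorem 5 (Lower bounds).** The following hold for the quadratic cost and a suitable initial permutation.

(a) For every $N\ge22$, there are clouds in $\mathbb R^{12}$ with all margins positive such that
$$
T_0\ge2^{\lfloor(N-13)/9\rfloor}
$$
for every sequence of directions.

(b) If $2^{-\kappa N}\le\varepsilon\le\kappa$, there are clouds in the unit ball of $\mathbb R^{3N}$ with all margins at least $1/10$ such that
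$$
\mathbb ET_\varepsilon\ge\frac{\kappa N^2}{\varepsilon\log(1/\varepsilon)\log N}.
$$

Part (a) shows that the nonparallel condition cannot replace the perturbation in Theorem 4. Part (b) matches the bound on $\mathbb ET_\varepsilon$ in Corollary 1(a) up to logarithms. Both instances force SWAP to run binary counters; see Appendix A.4.

## 5 Conclusion

Under a fixed angular margin, sliced proposals reach every pair almost as often as uniform proposals do, and the worst-case number of directions for $\varepsilon$-stability is $N^2/\varepsilon$ up to logarithms. Exact stability takes exponential time in the worst case and polynomial time after perturbation.

Like the convergence theorem of [1], these results concern pairwise stability and do not assert global optimality. We do not know whether the logarithmic factor in Theorem 1 is necessary, and we do not claim that the exponent in Theorem 4 is sharp. Our lower bounds use a chosen warm start, and we leave open whether they persist under sliced initialization.

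## Appendix A. Complete Proofs

### A.1 Proposal probability under an angular margin

Fix $d$ and $\delta\in(0,1]$. A *counting function* is a finite sum
$$
f(u)=z+\sum_k\mathbf 1\{\ell_k(u)>0\},\qquad \ell_k(u)=\langle v_k,u\rangle-b_k,
$$
where $z\in\mathbb Z$, $b_k\in\mathbb R$, and the $v_k$ are unit vectors whose pairwise angles have sine at least $\delta$. Let $G$ be a standard Gaussian vector. The *mass* of $f$ is $\sum_ke^{-|b_k|}$, and its *bias* is $\mathbb E\operatorname{sgn}f(G)$, where $\operatorname{sgn}0=0$. For a random vector $Z$ we write $Z_k=\langle v_k,Z\rangle$.

We twice use the rotation between two independent Gaussian vectors, a device of Maurey and Pisier [13].

**Lemma A1.** If $f$ has mass at most $W$, where $W\ge1$, and bias in $[-3/4,3/4]$, then $\mathbb P(f(G)=0)\ge\kappa\delta/W^2$.

*Proof.* The bias condition gives $\mathbb P(f(G)\ge0)\ge1/8$ and $\mathbb P(f(G)\le0)\ge1/8$. For an independent copy $G'$, the event $f(G)\ge0\ge f(G')$ therefore has probability at least $1/64$. Put
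$$
G^{(j)}=G\cos\frac{j\pi}{2J}+G'\sin\frac{j\pi}{2J},\qquad 0\le j\le J.
$$

Two consecutive points have the form $U\cos\alpha\mp V\sin\alpha$, where $\alpha=\pi/(4J)$ and $U,V$ are independent standard Gaussian vectors. Term $k$ differs at these points only if
$$
|U_k\cos\alpha-b_k|\le|V_k|\sin\alpha.
$$
Given $V$, this confines $U_k$ to an interval of length at most $2|V_k|/J$, on which $|U_k|\ge|b_k|-|V_k|$. For $k\ne l$, the density of $(U_k,U_l)$ at $(s,t)$ is at most
$$
(2\pi\delta)^{-1}e^{-\max(s^2,t^2)/2}\le K\delta^{-1}e^{-|s|-|t|}.
$$
Terms $k$ and $l$ thus both change in a given step with probability at most
$$
\frac{K}{\delta J^2}e^{-|b_k|-|b_l|}\,\mathbb E\big[|V_kV_l|e^{|V_k|+|V_l|}\big]\le\frac{K}{\delta J^2}e^{-|b_k|-|b_l|}.
$$

The probability that some step changes two terms is therefore at most $KW^2/(\delta J)$. Choose $J=O(W^2/\delta)$ so that this is at most $1/128$. With probability at least $1/128$, the integers $f(G^{(j)})$ then pass from a nonnegative value to a nonpositive one in steps of size at most one, so one of them is zero. Each $G^{(j)}$ is standard Gaussian, and hence $(J+1)\mathbb P(f(G)=0)\ge1/128$. ∎

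The next lemma derives a strong tail bound from pairwise separation alone.

**Lemma A2.** Let $U$ be Gaussian with any mean and covariance $\tau^2I$, where $\tau\ge1/2$. Let $\omega_k\in[0,1]$ satisfy $\sum_k\omega_k\le\Lambda$, let $\lambda>0$, and put $S=\sum_k\omega_ke^{-\lambda|\ell_k(U)|}$. For every integer $n\ge1$ and every $t\ge2(5/\delta)^n$,
$$
\mathbb P(S\ge t)\le\Big(\frac{16\Lambda}{\delta\lambda t}\Big)^n .
$$

*Proof.* At most $(5/\delta)^n$ of the $v_k$ lie within $\delta/4$ of a given subspace of dimension at most $n$. Indeed, their projections are $\delta/2$-separated points of its unit ball, and volume comparison bounds their number by $(1+4/\delta)^n$.

Call $(k_1,\dots,k_n)$ *good* if each $v_{k_j}$ has distance at least $\delta/4$ from the span of its predecessors. Put
$$
\Pi=\sum_{\text{good tuples}}\ \prod_{j=1}^n\omega_{k_j}e^{-\lambda|\ell_{k_j}(U)|}.
$$
When a good tuple is built one index at a time, each step excludes at most $t/2$ terms of $S$, each of size at most one. Thus $S\ge t$ implies $\Pi\ge(t/2)^n$.

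In a good tuple, $\ell_{k_j}(U)$ has conditional standard deviation at least $\delta/8$ given its predecessors. Its conditional density is therefore at most $4/\delta$. Since $\int e^{-\lambda|x|}dx=2/\lambda$, we obtain $\mathbb E\Pi\le(8\Lambda/(\delta\lambda))^n$. Markov's inequality completes the proof. ∎

Let $h(W)$ be the infimum of $\mathbb P(f(G)=0)$ over counting functions of mass at most $W$ and bias in $[-1/2,1/2]$. Put $A=K_0/\delta$, where $K_0$ is a sufficiently large absolute constant.

**Lemma A3.** For $W\ge A^{10}$,
$$
Wh(W)\ge A^{-5}\min\{1,\ \sqrt W\,h(\sqrt W)\}.
$$

*Proof.* Take $f$ as in the definition of $h(W)$ and set $r=A^{-4}W^{-1/2}$. Let $U\sim\mathcal N(0,(1-r^2)I)$ be independent of $G$, so that $U+rG$ is standard Gaussian. For each $u$, the function $f_u=f(u+r\,\cdot)$ is a counting function. Its mass and bias are
$$
M_r(u)=\sum_ke^{-|\ell_k(u)|/r},\qquad F(u)=\mathbb E\operatorname{sgn}f(u+rG).
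$$
Define $M_1$ by the same formula with $r$ replaced by $1$. We have $|\mathbb EF(U)|\le1/2$ and
$$
\mathbb P(f(G)=0)=\mathbb E\,\mathbb P(f_U(G)=0\mid U). \tag{4}
$$

*Step 1: the local mass is rarely large.* We claim that
$$
\mathbb P\big(M_1(U)\le2^{15}W,\ M_r(U)>\sqrt W\big)\le r/A. \tag{5}
$$
Let $Z$ be an independent standard Gaussian vector. Put $\omega_k=e^{-|\ell_k(U+Z)|}$ and $\lambda=1/r-1\ge1/(2r)$, and define $S$ as in Lemma A2. With the probability weights $\pi_k=e^{-|\ell_k(U)|/r}/M_r(U)$, Jensen's inequality gives
$$
S\ge M_r(U)\sum_k\pi_ke^{-|Z_k|}\ge M_r(U)\exp\Big(-\sum_k\pi_k|Z_k|\Big).
$$
Given $U$, the sum $\sum_k\pi_k|Z_k|$ has mean at most $1$. Since $\mathbb Ee^{|Z_k|}\le4$, the sum $\sum_k\omega_k$ has conditional mean at most $4M_1(U)$. Apply Markov's inequality to both sums. For each $U$ in the event of (5), with conditional probability at least $1/2$,
$$
S\ge t:=e^{-4}\sqrt W,\qquad\sum_k\omega_k\le\Lambda:=2^{19}W. \tag{6}
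$$

Now condition on $U+Z$ instead. The weights $\omega_k$ become constants, and $U$ is Gaussian with covariance $\frac{1-r^2}{2-r^2}I\succeq I/4$. Let
$$
n=\lfloor\log_A\sqrt W\rfloor-1\ge4 .
$$
For large $K_0$, we have $t\ge e^{-4}A^{n+1}\ge2(5/\delta)^n$ and
$$
\frac{16\Lambda}{\delta\lambda t}\le\frac{2^{24}e^4}{\delta A^4}\le A^{-3}.
$$
By Lemma A2, the event (6) has probability at most $A^{-3n}$. Also $r>A^{-n-6}$ and $3n\ge n+8$. The left side of (5) is therefore at most $2A^{-3n}\le2A^{-2}r\le r/A$.

*Step 2: the local bias is often small.* Let $U'$ be an independent copy of $U$, and put $U(\varphi)=U\cos\varphi+U'\sin\varphi$ for $0\le\varphi\le\pi/2$. Then
$$
\sup_\varphi M_1(U(\varphi))\le\sum_ke^{-|b_k|+|U_k|+|U'_k|}.
$$
The right side has mean at most $16W$, so it exceeds $2^{15}W$ with probability at most $2^{-11}$.

Suppose first that $\mathbb P(|F(U)|\le3/4)\ge1/8$. By (5), with probability at least $1/8-2^{-11}-r/A\ge1/16$, the function $f_U$ has mass at most $\sqrt W$ and bias in $[-3/4,3/4]$. Lemma A1 and (4) give $W\,\mathbb P(f(G)=0)\ge\kappa\delta\ge A^{-5}$.

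In the remaining case,
$$
\tfrac12\ge\mathbb EF(U)\ge\tfrac9{16}-\tfrac74\,\mathbb P(F(U)<-3/4).
$$
Thus $\mathbb P(F(U)<-3/4)\ge1/28$, and likewise $\mathbb P(F(U)>3/4)\ge1/28$. With probability at least $28^{-2}-2^{-11}\ge2^{-11}$, we then have $F(U)>3/4$, $F(U')<-3/4$, and $M_1\le2^{15}W$ along the whole path.

The function $F$ is smooth, and $\nabla F(u)=r^{-1}\mathbb E[G\operatorname{sgn}f(u+rG)]$ has norm at most $1/r$. Let
$$
H=\{u:\ |F(u)|\le1/2,\ M_1(u)\le2^{15}W\}.
$$
On the event just described, $F(U(\varphi))$ crosses the interval $[-1/2,1/2]$, so
$$
\int_0^{\pi/2}\big|\langle\nabla F(U(\varphi)),\dot U(\varphi)\rangle\big|\,\mathbf 1_H(U(\varphi))\,d\varphi\ge1.
$$
For each $\varphi$, the vectors $U(\varphi)$ and $\dot U(\varphi)$ are independent copies of $U$. Taking expectations gives $2^{-11}\le\frac{\pi}{2r}\mathbb P(U\in H)$, so $\mathbb P(U\in H)\ge2^{-12}r$.

By (5), with probability at least $2^{-12}r-r/A\ge r/A$, the function $f_U$ has mass at most $\sqrt W$ and bias in $[-1/2,1/2]$. Now (4) gives
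$$
W\,\mathbb P(f(G)=0)\ge\frac{Wr}{A}h(\sqrt W)=A^{-5}\sqrt W\,h(\sqrt W).\qquad∎
$$

*Proof of Theorem 1.* Let $v_k$ be the vectors (2), normalized to unit length. Outside a null set of directions,
$$
r_X(i;\theta)-r_Y(a;\theta)=f(\theta):=-(N-1)+\sum_k\mathbf 1\{\langle v_k,\theta\rangle>0\}.
$$
This counting function has mass at most $2N$. It is odd almost everywhere, so its bias is zero. Hence $p_{ia}\ge h(2N)$, and Lemma A1 gives the first bound.

Lemma A1 also gives $Wh(W)\ge\kappa\delta/W\ge A^{-11}$ for $1\le W<A^{10}$. At most $\log_2\log_2N$ square roots bring $2N$ into this range. Iterating Lemma A3 gives
$$
2N\,h(2N)\ge A^{-11-5\log_2\log_2N}.\qquad∎
$$

### A.2 Proposal probability for perturbed clouds

*Proof of Theorem 2.* Let $w_k$ be the vectors (2), and let $\bar w_k$ be their unperturbed versions, so that $\|\bar w_k\|\le2$. For a plane $E$ through the origin, let $P_E$ be the orthogonal projection onto $E$. Let $\lambda(E)$ be the fraction of the unit circle of $E$ on which the rank difference vanishes.

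*Step 1: one plane.* Fix $E$ and condition on $x_i,y_a$. The vectors $P_Ew_k$ are then independent Gaussians with covariance $s^2I_2$ and some means $\mu_k$.

Parametrize the circle by angle $t$, and let $f(t)$ be the right-continuous version of the rank difference. Its $k$th indicator term jumps at the times $\tau_k+\pi\mathbb Z$, where $\tau_k\in(0,\pi)$. The $\tau_k$ are independent and almost surely distinct.

The angular density of $\mathcal N(\mu,s^2I_2)$ at a unit vector $e$ is at most
$$
\frac1{2\pi}\int_0^\infty z\,e^{-(z-\langle\mu,e\rangle/s)^2/2}dz\le\frac1{2\pi}+\frac{\|\mu\|}{\sqrt{2\pi}\,s}.
$$
Therefore $\tau_k$ has density at most $1+\|\mu_k\|/s$.

Since $f(\pi)=-f(0)$ and all jumps have size one, the first zero $T\ge0$ of $f$ satisfies $T\le\pi$. If $\lambda(E)<u\le1/2$, some term $k$ jumps in $(T,T+2\pi u]$. There are two possibilities.

- The jump is at $\tau_k+\pi$. Then $\tau_k\le2\pi u$.
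- The jump is at $\tau_k$. Then term $k$ is constant on $[0,T]$, so $T$ is the first zero of one of the two functions obtained by freezing that term at $0$ or at $1$. Both of these first zeros are independent of $\tau_k$.

Thus $\tau_k$ lies in one of three intervals of length $2\pi u$ that are independent of it. Take a union bound over $k$ and average over $x_i,y_a$, using $\mathbb E\|\mu_k\|\le\|P_E\bar w_k\|+2s$. This gives
$$
\mathbb P(\lambda(E)<u)\le D(E)u,\qquad D(E)=6\pi\sum_k\big(3+\|P_E\bar w_k\|/s\big).
$$
The bound is trivial for $u>1/2$. Integrating it yields $\mathbb Ee^{-\lambda(E)/u}\le D(E)u$ for all $u>0$.

*Step 2: orthogonal planes.* For fixed mutually orthogonal planes $E_1,\dots,E_m$, the variables $\lambda(E_l)$ are independent. By Cauchy–Schwarz, $\sum_l\|P_{E_l}\bar w_k\|\le2\sqrt m$. Since $s\sqrt m\ge\rho/\sqrt3$, the arithmetic mean of the $D(E_l)$ is at most $KN/\rho$, and so is their geometric mean. Hence
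$$
\mathbb E\exp\Big(-\frac1u\sum_l\lambda(E_l)\Big)\le(KNu/\rho)^m .
$$

For fixed clouds, averaging $\sum_l\lambda(E_l)$ over a uniformly random rotation of the planes gives $mp_{ia}$. By Jensen's inequality, $\mathbb Ee^{-mp_{ia}/u}\le(KNu/\rho)^m$. Markov's inequality gives $\mathbb P(p_{ia}\le u)\le(eKNu/\rho)^m$.

A union bound over the $N^2$ pairs proves (3). For the last assertion, take $\eta=1/N$ and use $m\ge d/3$. ∎

### A.3 Polynomial convergence to $\Omega_2$

*Proof of Theorem 4.* The variable $\chi=\sum_i\|\xi_i\|^2+\sum_a\|\zeta_a\|^2$ satisfies $\mathbb Ee^{\chi/4}=2^{Nd}$. Thus $\chi\le8Nd$ with probability at least $1-e^{-N}$. On that event, every $\sigma$ satisfies
$$
0\le C_c(\sigma)\le2\sum_i\|x_i\|^2+2\sum_a\|y_a\|^2\le40N. \tag{7}
$$

*Step 1: linked swaps cannot all have small gain.* The *value* of a quadruple $(i,j,a,b)$ is $|\langle x_i-x_j,y_a-y_b\rangle|$. A decreasing swap of the targets $a,b$ between the sources $i,j$ gains twice this value.

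Call $\ell$ quadruples *linked* if their pairs $\{i,j\}$ form a tree on $\ell+1$ sources and their pairs $\{a,b\}$ form a tree on $\ell+1$ targets. Fix a linked family and condition on $X$. Root the target tree and reveal each target after its parent. The probability that all $\ell$ values are at most $\gamma$ is then at most
$$
\prod_{\{i,j\}}\frac{\gamma}{s\|x_i-x_j\|}.
$$

Among balls of a given radius, a centered Gaussian assigns the most mass to the centered one [14]. Hence, for every $z$,
$$
\mathbb E\|z+s\xi\|^{-1}\le s^{-1}\mathbb E\|\xi\|^{-1}\le2/\rho.
$$
Here we used that $\mathbb E\|\xi\|^{-1}$ equals $\sqrt{\pi/2}$ for $d=2$ and is at most $(d-2)^{-1/2}$ for $d\ge3$. Integrating out the source tree one leaf at a time bounds the unconditional probability by $(2\gamma\sqrt d/\rho^2)^\ell$.

There are at most $N^{2\ell+2}(\ell+1)^{4\ell}$ linked families of size $\ell$. Take
$$
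\gamma=\kappa_q\frac{\rho^2}{\sqrt d\,N^2}\Big(\frac\eta{N^2}\Big)^{1/q}
$$
with $\kappa_q>0$ small enough. With probability at least $1-\eta$, every linked family with $q\le\ell<2q$ contains a quadruple of value greater than $\gamma$. Assume this event and (7).

*Step 2: a long sequence contains many linked families.* Follow any sequence of decreasing swaps while maintaining a partition of the sources into groups, initially singletons. When a swap joins two groups, merge them. If the merged group has more than $q$ sources, declare it *complete* and split it back into singletons.

The set of targets held by a group does not change while that group exists. A merging swap therefore joins two disjoint sets of sources and two disjoint sets of targets. By induction, the merging swaps that built a group are linked.

A complete group is built by between $q$ and $2q-1$ merging swaps, so one of them gains more than $2\gamma$. Different complete groups use different swaps. By (7), at most $20N/\gamma$ groups are completed.

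A group of at most $q$ sources admits fewer than $q!$ internal swaps, since its own cost strictly decreases. Each complete group, and each of the at most $N$ groups left at the end, thus accounts for at most $2q\cdot q!$ swaps. Consequently
$$
S^*\le2q\cdot q!\,(N+20N/\gamma).
$$
This is the first claim. The second follows from $\mathbb ET_0\le S^*/p$ and (3). ∎

### A.4 Lower bounds

We first build a combinatorial instance. Each source *accepts* certain targets, and each accepted pair has a reward $w_{ia}$. An assignment is *admissible* if it uses only accepted pairs. A swap is admissible if it leads to such an assignment.

**Lemma A4.** Let $n,Q\ge1$. There is an instance with $9(n+1)Q+4$ sources and as many targets, and a sequence of admissible assignments, with the following properties.

1. Each source accepts at most six targets, and $|w_{ia}|\le K2^n$.
2. At each assignment of the sequence except the last, one admissible swap raises the total reward by $1$ and leads to the next assignment. Every other admissible swap at an assignment of the sequence lowers the reward by $1$.
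3. The sequence contains $Q2^n$ disjoint runs of three consecutive swaps that share a source.

*Proof.* **Construction.** The targets are five *flags*, numbered $1,\dots,5$, and a collection of *tiles*. The sources are four *registers* and a collection of *sites*. Register $j$ accepts only flags $j$ and $j+1$.

There are $Q$ counters, each consisting of blocks $k=0,\dots,n$. Block $k$ has four *track sites* $E_k,F_k,U_k,V_k$ and five *loop sites* $L_k^1,\dots,L_k^5$. We omit the block index when it is clear.

Arrange all track sites in one path, in the order just listed, block after block and counter after counter. For each two consecutive track sites, add a tile accepted by exactly those two sites. Each block has five further tiles $t_0,\dots,t_4$. Tile $t_0$ is accepted by $U,L^1,L^5$. For $1\le j\le4$, tile $t_j$ is accepted by $L^j,L^{j+1}$.

The sites accept flags as follows.

| Track site | Flags | Loop site | Flags |
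|---|---|---|---|
| $E_0$ | 3, 4, 5 | $L^1$ | 1, 3 |
| $E_k$, $k\ge1$ | 1, 2, 3, 5 | $L^2$ | 1, 3, 4, 5 |
| $F_k$, $k<n$ | 3, 5 | $L^3$ | 1, 5 |
| $F_n$ | 3 | $L^4$ | 1, 2, 3, 5 |
| $U_k$ | 1, 3, 5 | $L^5$ | 3, 5 |
| $V_k$ | 1, 5 | | |

The numbers of sources and targets agree, and no source accepts more than six targets.

**Admissible swaps.** In an admissible assignment, exactly one site $v$ holds a flag $f$. Call $v$ the *head* and $(v,f)$ the *state*. Register $j$ then holds flag $j$ if $j<f$, and flag $j+1$ otherwise.

If the head is outside a loop, the five sites of that loop hold its five tiles. They can do so in two ways. We say that the block stores bit $0$ if $L^1$ holds $t_0$, and bit $1$ if $L^5$ does. If the head is inside a loop, the other four loop sites hold $t_1,\dots,t_4$, and $U$ holds $t_0$. The position of the head determines the track tiles.

Two sites share at most one accepted tile, two registers share at most one accepted flag, and registers accept no tiles. Every admissible swap therefore involves the head. It does one of the following:

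- It changes the flag by $\pm1$, by a swap with a register.
- It keeps the flag and moves the head to a neighbor on the track or on a cycle $U,L^1,\dots,L^5,U$.

Such a move is available exactly when the new state is an accepted pair, with one restriction. From $U$, the head can enter $L^1$ only if the bit is $0$, and $L^5$ only if the bit is $1$. Leaving the loop through $L^1$ stores $0$, and leaving through $L^5$ stores $1$.

Comparing neighboring sites in the table shows that every possible move is one of the following arrows or its reverse.

- *Read:* $(E_k,3)\to(F_k,3)\to(U_k,3)$.
- *Set:* $(U,3)\to(L^1,3)\to(L^2,3)\to(L^2,4)\to(L^2,5)\to(L^3,5)\to(L^4,5)\to(L^5,5)\to(U,5)$.
- *Clear:* $(U,3)\to(L^5,3)\to(L^4,3)\to(L^4,2)\to(L^4,1)\to(L^3,1)\to(L^2,1)\to(L^1,1)\to(U,1)$.
- *Carry:* $(U_k,1)\to(V_k,1)$ and, for $k<n$, $(V_k,1)\to(E_{k+1},1)\to(E_{k+1},2)\to(E_{k+1},3)$.
- *Return:* with flag 5, backward along the track from $E_n$ to $E_0$, followed by $(E_0,5)\to(E_0,4)\to(E_0,3)$.
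- *Exit:* $(U_n,5)\to(V_n,5)$, followed by an arrow to $(E_0,5)$ in the next counter if there is one.

**Rewards.** Give the pair $(L_k^1,t_1)$ a reward $\beta_k$. This pair is created only when the head moves from $L_k^1$ to $L_k^2$, and destroyed only when it moves back. The only other pairs with nonzero reward will be states.

Call a state *forward* if its flag is at most $3$ and it is not of the form $(L^2,3)$. In each counter, the arrows between forward states form a tree directed away from $(E_0,3)$. Give a forward state the reward equal to its depth in this tree, plus $\beta_j$ for each arrow $(L_j^2,1)\to(L_j^1,1)$ on its path from the root.

From any other state, the arrows lead along a unique path to a root $(E_0,3)$ or to the state $(V_n,5)$ of the last counter. Give such a state the reward equal to minus the length of that path.

Every arrow now raises the total reward by exactly $1$, except possibly the arrows $(L_k^1,3)\to(L_k^2,3)$. Such an arrow raises it by
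$$
\beta_k-\sum_{j<k}\beta_j-D_k,
$$
where $D_k\le K(k+1)$ is the sum of the two path lengths involved. Define recursively $\beta_k=1+D_k+\sum_{j<k}\beta_j$. Then these arrows also gain $1$. Moreover $\sum_{j\le k}\beta_j\le K2^k$, which proves property 1.

**The sequence.** Start at $(E_0,3)$ in the first counter, with all bits zero, and follow the arrows. The only states with two outgoing arrows are the $(U_k,3)$, and there the stored bit makes exactly one available. This proves property 2.

Each round clears the trailing ones of the current counter and sets its first zero, so it increments the stored binary number. After $2^n$ rounds, bit $n$ is set and the head exits. There are thus $Q2^n$ rounds. Each contains the three swaps
$$
(L^2,3)\to(L^2,4)\to(L^2,5)\to(L^3,5),
$$
all of which involve $L^2$. This proves property 3. ∎

*Proof of Theorem 5.* Pad the instance to size $N$ with sources that each accept one new target, with reward zero.

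We will choose points so that, along the sequence, the cost change of each admissible swap is a fixed negative multiple of its reward change, and every inadmissible swap strictly raises the cost. SWAP must then follow the sequence. A source occurs in at most two candidates, so no run from property 3 fits within one iteration. The runs therefore begin in different iterations, and
$$
\text{at least } Q2^n\text{ iterations change the permutation.} \tag{8}
$$

**Part (a).** Take $Q=1$ and $n=\lfloor(N-13)/9\rfloor$. We use the moment curve, as in the classical proof that cyclic polytopes are neighborly [15]. Number the targets $1,\dots,N$ and put $y_a=(a,a^2,\dots,a^{12})$.

Let $I_i$ be a polynomial of degree at most five with $I_i(a)=w_{ia}$ for every $a$ accepted by $i$. Define
$$
P_i(z)=I_i(z)-\lambda\prod_{a\text{ accepted by }i}(z-a)^2 .
$$
Let $x_i\in\mathbb R^{12}$ list the nonconstant coefficients of $P_i$. Then $\langle x_i,y_a\rangle=P_i(a)-P_i(0)$, so
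$$
C_c(\sigma)=\text{const}-2\sum_iP_i(\sigma(i)).
$$
For large $\lambda$, these points have the required properties.

Every swap at every assignment of the sequence changes the cost by a nonzero amount. A sufficiently small generic perturbation preserves these finitely many signs and makes all margins positive. Now (8) proves (a).

**Part (b).** Let $R=K2^n$ be the reward bound of Lemma A4. Choose the largest $n$ with $1/(50R)>\varepsilon$, and then the largest $Q$ with $9(n+1)Q+4\le N/2$. In the stated range of $\varepsilon$, we have $n,Q\ge1$ and
$$
Q2^n\ge\frac{\kappa N}{\varepsilon\log(1/\varepsilon)}. \tag{9}
$$

Put $B_{ia}=1+w_{ia}/(4R)\in[3/4,5/4]$ for accepted pairs, and $B_{ia}=0$ otherwise. With $3N$ orthonormal vectors $e_i,f_a,f_a'$, define
$$
x_i=\frac15\Big(\gamma_ie_i+\sum_aB_{ia}f_a\Big),\qquad y_a=\frac15(f_a+f_a'),
$$
where $\gamma_i=4$ for padding sources and $\gamma_i=1$ for the others.

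All points lie in the unit ball. Each has a coordinate of size at least $1/5$ that vanishes at every other point. Each vector in (2) thus has length at most $2$ and distance at least $1/5$ from the line spanned by any other. All margins are therefore at least $1/10$.

We have $\langle x_i,y_a\rangle=B_{ia}/25$. An inadmissible swap replaces two entries of $B$ with sum at least $3/2$ by two with sum at most $5/4$, so it raises the cost. Each swap of the sequence gains $1/(50R)>\varepsilon$. Hence $T_\varepsilon=T_0$.

It remains to bound $p_{ia}$ from above when $i$ is not a padding source. Project along $5G$, where $G$ is standard Gaussian. The projection of $x_i$ is
$$
\langle G,e_i\rangle+\mu,\qquad \mu=\sum_bB_{ib}\langle G,f_b\rangle,\qquad \operatorname{Var}\mu\le6(5/4)^2<10.
$$
The padding sources, of which there are at least $N/2$, have independent $\mathcal N(0,17)$ projections. These are also independent of $\mu$. They cut the line into intervals, and we let $\Delta$ be the largest $\mathcal N(0,17)$-measure of one of these intervals. Then $\Delta$ is distributed as the largest spacing of a uniform sample, so $\mathbb E\Delta\le K\log N/N$.

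Condition on all coordinates of $G$ except $\langle G,e_i\rangle$. This fixes every projection except that of $x_i$. Equality of ranks requires the projection of $x_i$ to fall in a specified interval that contains no padding projection. The density ratio of $\mathcal N(\mu,1)$ to $\mathcal N(0,17)$ is at most $\sqrt{17}\,e^{\mu^2/32}$. Therefore
$$
p_{ia}\le\sqrt{17}\;\mathbb Ee^{\mu^2/32}\;\mathbb E\Delta\le\frac{K\log N}{N}.
$$

An iteration changes the permutation only if the unique decreasing pair is a candidate in one of its two orientations. Given the past, this has probability at most $2K\log N/N$. By (8),
$$
Q2^n\le\frac{2K\log N}{N}\,\mathbb ET_\varepsilon ,
$$
and (9) completes the proof. ∎
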